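# Covering a Principal Eigenspace by Deflation: an Exact Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an eigengap, the top-$L$ eigenspace of a covariance matrix cannot be identified, but a larger subspace can cover it. Chen, Lee, Li and Yang compute such a subspace from distributed data by deflation. We determine how accurate this approach can be.

Suppose that each computed vector combines only eigenvectors of the current deflated matrix whose eigenvalues are at least $1-\gamma$ times the largest. We find the exact worst-case covering error for every spectrum. When one vector is computed for each eigenvalue above $(1-\delta)\lambda_L$, with $\gamma<\delta$, the supremum over spectra is $\{(1-\delta)/(1-\gamma)\}^{1/\gamma}$. The previous bound is polynomial in $\gamma/\delta$ and grows with the number of vectors and the condition number. Our bound is stable under small solver errors.

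The same law limits the distributed algorithm itself when it starts from local eigenvectors. Let the pooled covariance have norm at most one, let the first machine's covariance be within $\kappa$ of it, and let the enlargement have width $\Delta\in(2\kappa,1/2]$. As the iteration counts and then the dimension grow, the worst-case covering error tends to exactly $\exp(1-\Delta/(2\kappa))$. The extremal data are deterministic and depend on the iteration counts. Random starting vectors remove this error floor.

## 1 Introduction

Large data sets are often stored on many machines, and pooling them may be too expensive. For principal component analysis (PCA), Fan et al. (2019) average local eigenspaces in one round, and Garber, Shamir and Srebro (2017) compute the leading eigenvector in several rounds. Both analyses use an eigengap.

Chen, Lee, Li and Yang (2020), henceforth CLLY, avoid the eigengap by changing the target. Let $M$ be the pooled sample covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $S$ be the number of eigenvalues above $(1-\delta)\lambda_L$. Their algorithm finds an approximate top eigenvector, projects it out, and repeats this $S$ times. The aim is that the outputs $V_S=[v_1,\dots,v_S]$ cover the top $L$ eigenvectors $U_L$ of $M$. We measure this by the *covering error*
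$$\operatorname{err}_L(V_S)=\|(I-V_SV_S^\top)U_L\|^2 .$$

A gap-free solver has a resolution $\gamma$: it may mix eigenvectors whose eigenvalues lie within a factor $1-\gamma$ of the largest. At this resolution, Theorem 3.10 of CLLY gives
$$\operatorname{err}_L(V_S)^{1/2}\le \frac{S\gamma\lambda_1}{(1-\gamma)\lambda_L-\lambda_S}.\tag{1}$$
We ask how far (1) can be improved, and whether more iterations can drive the covering error to zero uniformly over the data. We obtain two exact answers.

First, for solvers whose only error is mixing within their resolution, we find the worst-case covering error for every spectrum (Theorem 3.2). For $\gamma<\delta$, its supremum over spectra is
$$\Big(\frac{1-\delta}{1-\gamma}\Big)^{1/\gamma}\le e^{1-\delta/\gamma}.\tag{2}$$
Thus the factors $S$ and $\lambda_1/\lambda_L$ disappear, and the dependence on $\delta/\gamma$ is exponential. The error is not zero because each step can pass part of a leading eigenvector to a direction of slightly lower variance. Repeating this carries a fraction of it out of the enlarged space.

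Second, this mechanism occurs in the CLLY algorithm. Suppose that the first machine's covariance is within $\kappa$ of $M$ and supplies the starting vectors, and that $\lambda_L-\lambda_{S+1}\ge\Delta>2\kappa$. Under the normalization of Theorem 3.7, the worst-case covering error tends to
$$\exp\Big(1-\frac{\Delta}{2\kappa}\Big)\tag{3}$$
as the iteration counts and then the dimension grow. Our upper bound also shows that the algorithm covers the population eigenspace at the pooled Davis–Kahan rate once $\Delta/\kappa$ is logarithmically large. With random starts, this condition is unnecessary (Corollary 3.9).

Apart from CLLY, the closest work concerns the opposite inclusion: the first $L$ outputs lie near the enlarged eigenspace of $M$. Allen-Zhu and Li (2016) proved this *containment* property without an eigengap. Jambulapati et al. (2024) studied its parameter losses and the captured variance. Containment is exact for solvers that err only within their resolution, so these results do not detect (2). Liao et al. (2024) analyze Hotelling's deflation under gaps between consecutive eigenvalues. Haas et al. (2026) and Nakatsukasa and Tang (2026) study how to extract information from a covering subspace. We know of no earlier exponential upper bound, or matching lower bound, for covering by gap-free deflation.

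Our method reduces the matrix problem to inequalities on the tail means of one probability distribution. Recovering a distribution from its tail means is classical. It underlies the embedding of Azéma and Yor (1979) and the inversion formula for mean residual life (Hall and Wellner, 1981). The integral behind (2) also appears in the drawdown formula of Lehoczky (1977).

#### Example 1: principal component regression

Suppose that the regression coefficient is a unit vector in the span of $U_L$. Regression on the computed components returns a vector in the span of $V_S$. For the worst such coefficient, the squared estimation error is therefore at least $\operatorname{err}_L(V_S)$, even without noise.

#### Example 2: polynomially decaying spectra

Let $\lambda_j=j^{-a}$, and let the solver err only within resolution $\gamma$. By Corollary 3.3, the covering error is at most $\zeta$ once $S+1\ge L\{\zeta^{-\gamma}/(1-\gamma)\}^{1/a}$. For small $\gamma$, this asks for about $L\gamma\log(e/\zeta)/a$ extra components.

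### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $N$, the projector onto its eigenvalues below $b$ is $\mathbf 1(N<b)$, and $(b-N)_+$ is the positive part of $bI-N$. The *compression* of $N$ to a subspace is the symmetric operator on that subspace with the same quadratic form.

We fix orthonormal eigenvectors $u_1,\dots,u_d$ of $M\succeq0$ and put $P_i=\sum_{j\le i}u_ju_j^\top$. From now on, $1\le L\le S<d$ are arbitrary and $\lambda_L>0$.

### 1.2 Paper organization

Section 2 defines deflation and recalls the distributed algorithm. Section 3 states the results, Section 4 evaluates the exact formula on examples, and Section 5 lists open questions. All proofs are in Appendix A.

## 2 Problem Setups

Given orthonormal $v_1,\dots,v_S$, let $\mathcal H_l=\{v_1,\dots,v_l\}^\perp$. Let $M_l$ be the compression of $M$ to $\mathcal H_l$, and let $\mu_l$ be its largest eigenvalue. Then
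$$\operatorname{err}_L(V_S)=\max\{\|P_Ly\|^2:\ y\in\mathcal H_S,\ \|y\|=1\}.$$

We describe the resolution of a solver by a *window* $\psi$ of one of two kinds:
$$\psi(s)=\frac{s}{1-\gamma}\quad(\text{relative, }0<\gamma<1),\qquad \psi(s)=s+g\quad(\text{absolute, }g>0).$$
The solver need not separate an eigenvalue $s$ from the top eigenvalue $\mu$ when $\mu\le\psi(s)$.

**Definition 2.1.** For $\varepsilon\in[0,1)$, orthonormal vectors $v_1,\dots,v_S$ form a *$(\psi,\varepsilon)$-deflation* of $M$ if
$$\big\|\mathbf 1\big(M_{l-1}<\psi^{-1}(\mu_{l-1})\big)v_l\big\|^2\le\varepsilon,\qquad l=1,\dots,S.$$

For relative windows, this is the oracle model of Jambulapati et al. (2024). Up to the convention at the endpoint, it is also the solver guarantee used by Allen-Zhu and Li and by CLLY.

In the distributed problem, $K$ machines hold $m$ samples each, and $n=mK$. Let $M'$ be the sample covariance on the first machine. We assume that
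$$\|M-M'\|\le\kappa,\qquad 0<2\kappa\le\eta\le1,\tag{4}$$
where $\eta$ is a tuning parameter.

> **Algorithm 1** (CLLY, Algorithms 1 and 2). For $l=1,\dots,S$:
>
> 1. Let $N$ and $N'$ be the compressions of $M$ and $M'$ to $\mathcal H_{l-1}$. Set $\bar\lambda=\lambda_{\max}(N')+3\eta/2$.
> 2. Let $w$ be a unit top eigenvector of $N'$ (the *local start*).
> 3. Repeat $T$ times: starting from $x=w$, apply $x\leftarrow x-(\bar\lambda-N')^{-1}\{(\bar\lambda-N)x-w\}$ a total of $T'$ times, then set $w=x/\|x\|$.
> 4. Set $v_l=w$.

A *random start* replaces step 2 by a fresh uniform unit vector in $\mathcal H_{l-1}$.

Each inner update multiplies $x-(\bar\lambda-N)^{-1}w$ by $J=(\bar\lambda-N')^{-1}(N-N')$. Hence, up to normalization, step 3 applies $\widetilde F^{\,T}$ to the starting vector, where
$$\widetilde F=F+J^{T'}(\eta I-F),\qquad F=\eta(\bar\lambda-N)^{-1}.\tag{5}$$

## 3 Theoretical Properties

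### 3.1 Covering by a general deflation

We first describe all vectors that a deflation can miss. Put $t_i=\psi(\lambda_{i+1})$.

**Lemma 3.1.** Let $y\in\mathbb R^d$ and $p_j=(u_j^\top y)^2$. There is a $(\psi,0)$-deflation of $M$ with $V_S^\top y=0$ if and only if
$$\sum_{j\le i}(\lambda_j-t_i)\,p_j\le0,\qquad i=1,\dots,S.\tag{6}$$

The worst-case error is therefore the value of a linear program, which can be solved explicitly. Let $\mathcal I=\{i:L\le i\le S,\ t_i<\lambda_L\}$. Set $\mathcal C_\psi=0$ if $t_i\le\lambda_i$ for some $i\in\mathcal I$. Otherwise set
$$\mathcal C_\psi=\prod_{i\in\mathcal I}\frac{t_i-\lambda_i}{\min(\lambda_L,t_{i-1})-\lambda_i},\tag{7}$$
where an empty product equals one.

**Theorem 3.2.** For every $M\succeq0$, the maximum of $\operatorname{err}_L(V_S)$ over all $(\psi,0)$-deflations of $M$ equals $\mathcal C_\psi$.

The product has a simple upper bound, which is nearly attained by every finely spaced spectrum.

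**Corollary 3.3.** Define
$$\mathcal E=\Big(\frac{\lambda_{S+1}}{(1-\gamma)\lambda_L}\Big)^{1/\gamma}\quad\text{or}\quad \mathcal E=\exp\Big(1-\frac{\lambda_L-\lambda_{S+1}}g\Big)$$
for the relative or absolute window, respectively.

(a) For every spectrum, $\mathcal C_\psi\le\mathcal E$.

(b) If $\mathcal E<1$, and for some $\sigma\in(0,1)$ we have $\lambda_i-\lambda_{i+1}\le\sigma(t_i-\lambda_{i+1})$ for $L\le i\le S$, then $\mathcal C_\psi\ge\mathcal E^{1/(1-\sigma)}$.

(c) Let $0<\gamma<\delta<1$, and let $S$ count the eigenvalues above $(1-\delta)\lambda_L$. For the relative window, the supremum of $\mathcal C_\psi$ over all dimensions and spectra is $\{(1-\delta)/(1-\gamma)\}^{1/\gamma}$.

**Remark 3.4.** Suppose that the solver resolves no gap, so that $\lambda_{i+1}\ge(1-\gamma)\lambda_i$ for $L\le i<S$. Then $\lambda_L-\lambda_S\le(S-L)\gamma\lambda_L$, and the right side of (1) exceeds one whenever its denominator is positive. If the solver does resolve one of these gaps, then $\mathcal C_\psi=0$. So for $\varepsilon=0$, the bound (1) is informative only when the true error is zero.

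A $(\psi,0)$-deflation is also a $(\psi,\varepsilon)$-deflation, so the lower bounds hold for every $\varepsilon$. The upper bounds extend after a slight widening of the window.

**Theorem 3.5.** Let $a>0$ and $\tau\in(0,1)$. Let $\psi$ and $\psi'$ be windows such that
$$\psi(s+a)-s\le(1-\tau)^2\{\psi'(s)-s\}\quad\text{for }s\in\{\lambda_{L+1},\dots,\lambda_{S+1}\}.\tag{8}$$
Then every $(\psi,\varepsilon)$-deflation satisfies
$$\operatorname{err}_L(V_S)\le\max\Big\{\mathcal C_{\psi'},\ \frac{2S\lambda_1\varepsilon}{\tau^2a}\Big\}.$$

For absolute windows, (8) holds with $g'=(g+a)/(1-\tau)^2$. For relative windows with $\lambda_{S+1}>0$, it holds with $a=\tau\gamma\lambda_{S+1}$ and $\gamma'=\gamma(1+\tau)/(1-\tau)^2$, provided that $\gamma'<1$.

### 3.2 Covering by the distributed algorithm

We now apply Theorem 3.5 to Algorithm 1.

**Theorem 3.6.** Assume (4) and $\lambda_L-\lambda_{S+1}\ge\Delta$. Let $0<g\le2\eta$, $0<\tau<1/5$ and $\vartheta=\tau g/(64\eta)$. Then Algorithm 1 satisfies
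$$\operatorname{err}_L(V_S)\le\max\Big\{e^{1-\Delta/g},\ \frac{4S\lambda_1}{\tau^3g\rho^2}\Big(e^{-\vartheta T}+\frac{4d}{\vartheta}\,3^{-T'}\Big)^2\Big\}\tag{9}$$
in each of the following cases:

(a) with local starts and $\rho^2=\tau$, provided that $2\kappa\le(1-5\tau)g$;

(b) with random starts and $\rho=\alpha/(S\sqrt d)$, with probability at least $1-\alpha$, for any $\alpha\in(0,1)$.

With random starts, $g$ may be arbitrarily small. With local starts, the theorem requires $g>2\kappa$. Our second main result shows that this restriction is necessary, including the constant.

**Theorem 3.7.** Fix $0<2\kappa<\Delta\le1/2$ and $\eta\in[2\kappa,1]$. Run Algorithm 1 with local starts, and let $\omega>0$.

(a) For every $d$ there is $T_0$ such that, for all $T,T'\ge T_0$, every $d$-dimensional instance with $\lambda_1\le1$, $\|M-M'\|\le\kappa$ and $\lambda_L-\lambda_{S+1}\ge\Delta$ satisfies
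$$\operatorname{err}_L(V_S)\le e^{1-\Delta/(2\kappa)}+\omega.$$

(b) There are $T_0$ and a matrix $M$ with $\lambda_1=1$ and $\lambda_S>\lambda_{S+1}=1-\Delta$ that have the following property. For all $T,T'\ge T_0$, some $M'\succ0$ with $\|M-M'\|\le\kappa$ gives
$$\operatorname{err}_1(V_S)\ge e^{1-\Delta/(2\kappa)}-\omega.$$
All local top eigenvalues in this run are simple, so no tie-breaking is involved.

**Remark 3.8.** In part (b), $S$ is the dimension that CLLY prescribe for $L=1$ and $\delta=\Delta$, and their choice $T'=T$ is included. The example has $M\succeq I/2$. It is therefore realized by data for all $K\ge2$ and $m\ge d$, by giving each other machine the covariance $(KM-M')/(K-1)\succ0$. It is a worst-case example in which $M'$ depends on $T$ and $T'$. We do not claim that independent samples are likely to produce it.

Finally, we pass to the population covariance $\Sigma$. Let $U_L^*$ consist of $L$ leading eigenvectors of $\Sigma$.

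**Corollary 3.9.** Assume (4), let $\Delta=\lambda_L-\lambda_{S+1}>0$, and let $\zeta,\alpha\in(0,1/2)$. Put
$$g=\min\Big\{2\eta,\frac{\Delta}{2+4\log(1/\zeta)}\Big\},\qquad \Lambda=\log\frac{d(\lambda_1+\eta)}{g\zeta\alpha}.$$
There is a universal constant $C$ such that, if $T\ge C\Lambda\eta/g$ and $T'\ge C\Lambda$, then
$$\|(I-V_SV_S^\top)U_L^*\|\le\frac{4\|M-\Sigma\|}{\Delta}+\zeta.$$
With local starts, this holds whenever $\kappa\le\Delta/\{8+16\log(1/\zeta)\}$. With random starts, it holds with probability at least $1-\alpha$ without that condition.

For independent sub-Gaussian samples with bounded variance proxy and $m\ge d$, we have $\|M-M'\|=O_P(\sqrt{d/m})$ and $\|M-\Sigma\|=O_P(\sqrt{d/n})$ (Vershynin, 2012). Taking $\zeta=n^{-1/2}$, local starts attain the pooled rate $\sqrt{d/n}/\Delta$ once $m\gtrsim d\Delta^{-2}\log^2n$.

To obtain this rate from (1), one would need $\gamma\lambda_1\lesssim\sqrt{d/n}/S$. The convergence bound of CLLY (their Corollary 3.7) needs $\gamma\lambda_S\gtrsim\kappa$. When $\kappa\asymp\sqrt{d/m}$, these requirements are incompatible for large $K$.

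## 4 Numerical Study

Since (7) is exact, we evaluate it instead of simulating. Take an absolute window $g$ and equally spaced eigenvalues with spacing $g/k$, for an integer $k$. With $\Delta=\lambda_L-\lambda_{S+1}>g$, the formula becomes $\mathcal C_\psi=(1-1/k)^{k(\Delta/g-1)}$.

| $\Delta/g$ | $k=1$ | $k=2$ | $k=10$ | Bound $\mathcal E$ |
|---|---|---|---|---|
| 2 | 0 | $0.25$ | $0.35$ | $0.37$ |
| 5 | 0 | $3.9\times10^{-3}$ | $1.5\times10^{-2}$ | $1.8\times10^{-2}$ |
| 10 | 0 | $3.8\times10^{-6}$ | $7.6\times10^{-5}$ | $1.2\times10^{-4}$ |

Two eigenvalues per window already give the exponential behavior. With ten, the bound $\mathcal E$ is within a factor of two of the exact value in each row.

## 5 Discussions and Future Work

We have found the exact covering error of deflation at a given resolution, and the exact limiting worst-case error of its distributed implementation with local starts. For practice, the results suggest an enlargement of logarithmically many solver windows, together with random starting vectors.

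Our lower bounds apply to the span of the deflation outputs, and hence to any post-processing within that span. They do not apply to block or Krylov methods. Two questions remain open: the exact analogue of (7) for $\varepsilon>0$, and whether local starts need the logarithmic condition of Corollary 3.9 on typical independent samples.

# Supplement

## A Proofs of the Covering Results

### A.1 Technical lemmas

The first lemma solves the linear program. Put $\ell_j=\min(\lambda_j,\lambda_L)$.

**Lemma A.1.** Let $p$ be a probability vector, and let $\pi_i=p_1+\dots+p_i$. If
$$\sum_{j\le i}(\ell_j-t_i)p_j\le0,\qquad i=L,\dots,S,\tag{A.1}$$
then $\pi_L\le\mathcal C_\psi$. Moreover, some probability vector satisfying (6) has $\pi_L=\mathcal C_\psi$.

*Proof.* If $\mathcal I$ is empty, then $\mathcal C_\psi=1$, and $p_L=1$ attains it. Assume that $\mathcal I$ is nonempty.

When $\pi_L>0$, define the means $\chi_i=\pi_i^{-1}\sum_{j\le i}\ell_jp_j$ for $i\ge L$. For $i\in\mathcal I$ we have $\lambda_i\le\chi_i\le t_i<\lambda_L$. The first inequality is strict, because $\chi_i$ gives positive weight to $\lambda_L$. So if $t_i\le\lambda_i$ for some $i\in\mathcal I$, then $\pi_L=0$. This value is attained by $p_d=1$.

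In the remaining case, $\mathcal I=\{k,\dots,S\}$ with $k>L$, and we may assume $\pi_L>0$. The identity $\pi_{i+1}(\chi_{i+1}-\lambda_{i+1})=\pi_i(\chi_i-\lambda_{i+1})$ gives
$$\pi_L(\lambda_L-\lambda_k)\le\pi_k(\chi_k-\lambda_k)=\pi_S(\chi_S-\lambda_S)\prod_{i=k}^{S-1}\frac{\chi_i-\lambda_i}{\chi_i-\lambda_{i+1}}.$$
The right side is nondecreasing in each $\chi_i$. Using $\chi_i\le t_i$ and $\pi_S\le1$ yields $\pi_L\le\mathcal C_\psi$.

For equality, start with unit mass at $L$. For $i=k,\dots,S$ in turn, add the mass at $i$ that makes $\chi_i=t_i$. This is possible because $\lambda_i<t_i\le\chi_{i-1}$. After normalization, (6) holds and all the bounds just used are equalities. ∎

The next lemma is a containment estimate in the spirit of Theorem 4.1(a) of Allen-Zhu and Li (2016). We include a proof to obtain explicit constants.

**Lemma A.2.** Let $v_1,\dots,v_l$ be orthonormal, with $\varepsilon_j=\|\mathbf 1(M_{j-1}<b)v_j\|^2<1$. Then
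$$\operatorname{tr}V_l^\top(b-M)_+V_l\le\lambda_1\sum_{j\le l}\varepsilon_j.$$

*Proof.* Let $\Theta_j=\operatorname{tr}(b-M_j)_+$. This is the largest trace of a compression of $b-M$ to a subspace of $\mathcal H_j$.

Let $\mathcal W$ be the range of $\mathbf 1(M_{j-1}<b)$. Write $v_j=\sqrt{1-\varepsilon_j}\,h+x$, where $x\in\mathcal W$ and $h\perp\mathcal W$ is a unit vector. The orthogonal complement of $v_j$ in $\mathcal W\oplus\mathbb Rh$ lies in $\mathcal H_j$. Since $h^\top Mx=0$,
$$\Theta_j\ge\Theta_{j-1}+v_j^\top Mv_j-h^\top Mh\ge\Theta_{j-1}-\varepsilon_j\lambda_1.$$
On the other hand, $b-M\preceq(b-M)_+$ gives $\Theta_l\le\Theta_0-\operatorname{tr}V_l^\top(b-M)_+V_l$. Combining the two inequalities proves the claim. ∎

The analysis of one stage follows the usual argument for the noisy power method (Hardt and Price, 2014).

**Lemma A.3.** Assume (4), and consider one stage of Algorithm 1, with $\mu=\lambda_{\max}(N)$. Let $0<g_0<g_1\le2\eta$ and $0<\vartheta\le(g_1-g_0)/(32\eta)$. Suppose that the starting vector satisfies $\|\mathbf 1(N\ge\mu-g_0)w\|\ge\rho$, and that
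$$q:=\rho^{-1}\big(e^{-\vartheta T}+4d\,3^{-T'}/\vartheta\big)\le1.$$
Then the output $v$ is well defined and $\|\mathbf 1(N<\mu-g_1)v\|\le q$.

*Proof.* By (4), we have $\eta\le\bar\lambda-\mu\le2\eta$ and $\|J\|\le1/3$. Thus $0\prec F\preceq I$, and (5) gives $\|\widetilde F-F\|\le3^{-T'}$.

The function $f(s)=\eta/(\bar\lambda-s)$ has derivative at least $1/(16\eta)$ on $[\mu-g_1,\mu]$. With $f_1=f(\mu-g_1)$, it follows that $f_1+2\vartheta\le f(\mu-g_0)<f(\mu)\le1$. So $[f_1+\vartheta,f_1+2\vartheta]$ contains at most $d-1$ eigenvalues of $F$. It therefore contains an eigenvalue-free interval $(f_-,f_+)$ of length $\vartheta/d$.

Let $A_t$, $B_t$ and $C_t$ be the norms of the projections of $\widetilde F^{\,t}w$ by $\mathbf 1(F\ge f_+)$, $\mathbf 1(F\le f_-)$ and $\mathbf 1(F<f_1)$. Put $\xi=2\cdot3^{-T'}/\rho$. The assumption $q\le1$ gives $2\xi\le\vartheta/d$.

Initially $\rho B_0\le\rho\le A_0$. If $\rho B_t\le A_t$, then $\|\widetilde F^{\,t}w\|\le2A_t/\rho$, and hence
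$$A_{t+1}\ge(f_+-\xi)A_t,\qquad \rho B_{t+1}\le(f_-+\xi)A_t,\qquad C_{t+1}\le f_1C_t+\xi A_t.$$
By induction, $\rho B_t\le A_t$ and $A_{t+1}\ge(f_1+\vartheta)A_t>0$ for all $t$. Therefore
$$\frac{C_{t+1}}{A_{t+1}}\le\frac{f_1\,C_t/A_t+\xi}{f_1+\vartheta}.$$
Since $f_1/(f_1+\vartheta)\le1-\vartheta$, iteration gives $C_T/A_T\le e^{-\vartheta T}/\rho+\xi/\vartheta\le q$. ∎

The last lemma builds a matrix with prescribed local starts.

**Lemma A.4.** For a basis $w=(w_1,\dots,w_d)$ and $\nu\in\mathbb R^d$, define the symmetric matrix $\Gamma=\Gamma(\nu,w)$ by
$$w_j^\top\Gamma w_l=\nu_{\min(j,l)}\,w_j^\top w_l.$$
It depends continuously on $(\nu,w)$. It is the unique symmetric matrix whose compression to $\operatorname{span}(w_l,\dots,w_d)$ has the eigenpair $(\nu_l,w_l)$ for every $l$. If $\nu_1>\dots>\nu_d$, then $\nu_l$ is the largest eigenvalue of that compression and is simple.

*Proof.* The eigenpair conditions say that $w_j^\top(\Gamma-\nu_l)w_l=0$ for $j\ge l$, which is the definition of $\Gamma$. Continuity follows from the formula. For the last claim, use downward induction on $l$. By Cauchy interlacing, the second eigenvalue of the $l$-th compression is at most $\nu_{l+1}<\nu_l$. ∎

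### A.2 Proofs for a general deflation

#### Proof of Lemma 3.1

*Necessity.* Fix $i\le S$. As long as $\mu_{l-1}>t_i$, the output $v_l$ is orthogonal to $u_{i+1},\dots,u_d$. Indeed, by induction these vectors lie in $\mathcal H_{l-1}$, so they are eigenvectors of $M_{l-1}$. Their eigenvalues are at most $\lambda_{i+1}<\psi^{-1}(\mu_{l-1})$.

If this continues for $i$ steps, then $V_i$ spans the range of $P_i$, and $\mu_i=\lambda_{i+1}\le t_i$. Hence there is a least $l\le i$ with $\mu_l\le t_i$, and $P_iV_l=V_l$.

Now $V_l^\top P_iy=V_l^\top y=0$, so $P_iy\in\mathcal H_l$. It follows that $(P_iy)^\top M(P_iy)\le t_i\|P_iy\|^2$, which is (6).

*Sufficiency.* Put $x_i=P_iy/\|P_iy\|$ if $P_iy\ne0$, and $x_i=u_i$ otherwise. Then $x_{i+1}$ lies in the plane spanned by $x_i$ and $u_{i+1}$. Let $v_i$ be a unit vector in this plane orthogonal to $x_{i+1}$.

By induction, $x_i,u_{i+1},\dots,u_d$ is an orthonormal basis of $\mathcal H_{i-1}$. The operator $M_{i-1}$ is diagonal in this basis, and $\mu_{i-1}=x_i^\top Mx_i$.

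If $P_iy=0$, then $v_i=\pm x_i$ is a top eigenvector of $M_{i-1}$. Otherwise (6) gives $\mu_{i-1}\le\psi(\lambda_{i+1})$, so every unit vector in the plane is an admissible output. Thus $V_S$ is a $(\psi,0)$-deflation. Finally, $y\in\operatorname{span}(x_{S+1},u_{S+2},\dots,u_d)=\mathcal H_S$. ∎

#### Proof of Theorem 3.2

By Lemma 3.1, the worst-case error is the maximum of $\pi_L$ over probability vectors satisfying (6). Since (6) implies (A.1), Lemma A.1 shows that this maximum is $\mathcal C_\psi$. ∎

#### Proof of Corollary 3.3

We may assume $\mathcal E<1$, which is equivalent to $t_S<\lambda_L$. Let $W(\mu)=\mu-\psi^{-1}(\mu)$, which equals $\gamma\mu$ or $g$. Then
$$\mathcal E=\exp\Big(-\int_{t_S}^{\lambda_L}\frac{d\mu}{W(\mu)}\Big).$$
The intervals $I_i=[t_i,\min(\lambda_L,t_{i-1})]$, for $i\in\mathcal I$, tile $[t_S,\lambda_L]$. If $\mathcal C_\psi>0$, formula (7) reads
$$\mathcal C_\psi=\exp\Big(-\sum_{i\in\mathcal I}\int_{I_i}\frac{d\mu}{\mu-\lambda_i}\Big).$$
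On $I_i$ we have $\lambda_{i+1}\le\psi^{-1}(\mu)\le\lambda_i$. The second inequality gives $\mu-\lambda_i\le W(\mu)$, which proves (a).

The hypothesis of (b) forces $t_i>\lambda_i$ for $L\le i\le S$, so $\mathcal C_\psi>0$. On $I_i$ we then have
$$\mu-\lambda_i\ge W(\mu)-(\lambda_i-\lambda_{i+1})\ge W(\mu)-\sigma W(t_i)\ge(1-\sigma)W(\mu).$$
This proves (b).

The upper bound in (c) follows from (a). For the lower bound, space the eigenvalues equally from $\lambda_L$ to $\lambda_{S+1}=(1-\delta)\lambda_L$. As $S\to\infty$, part (b) applies with $\sigma\to0$. ∎

#### Proof of Theorem 3.5

Put $\theta^2=S\lambda_1\varepsilon/a$. We may assume $\theta^2\le1/2$, since otherwise the bound exceeds one. Let $y\in\mathcal H_S$ be a unit vector, with $p_j=(u_j^\top y)^2$, and suppose that $\pi_L>2\theta^2/\tau^2$. By Lemma A.1, it suffices to verify (A.1) for the window $\psi'$.

Fix $i\in\{L,\dots,S\}$, and put $s=\lambda_{i+1}$ and $b=s+a$. Note that $(b-M)_+\succeq a(I-P_i)$. Also, every step with $\mu_{j-1}>\psi(b)$ has $\|\mathbf 1(M_{j-1}<b)v_j\|^2\le\varepsilon$.

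We claim that $\mu_l\le\psi(b)$ for some $l\le i$. Otherwise, append a top eigenvector of $M_i$ to $V_i$ to obtain a matrix $V$ with $i+1$ orthonormal columns. Lemma A.2 gives $\|(I-P_i)V\|_F^2\le\theta^2<1$. This is impossible, because the span of $V$ contains a unit vector annihilated by $P_i$.

Take the least such $l$. Lemma A.2 gives $\|(I-P_i)V_l\|\le\theta$. Hence $Y=P_iV_l$ satisfies
$$Y^\top Y\succeq I/2,\qquad \|Y^\top y\|=\|V_l^\top(I-P_i)y\|\le\theta.$$
Let $y'$ be $P_iy$ minus its projection onto the span of $Y$. Then
$$y'\in\mathcal H_l\cap\operatorname{range}P_i,\qquad\|y'\|^2\le\pi_i,\qquad\|y'-P_iy\|\le\sqrt2\,\theta.$$

Put $D=\sum_{j\le i}(\ell_j-s)u_ju_j^\top\succeq0$. The first two properties give
$$y'^\top Dy'\le y'^\top(M-s)y'\le(\psi(b)-s)\pi_i.$$
The third gives
$$\|D^{1/2}(y-y')\|\le\sqrt{2\theta^2(\lambda_L-s)}\le\tau\sqrt{\pi_L(\lambda_L-s)}\le\tau\|D^{1/2}y\|.$$
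By the triangle inequality, $(1-\tau)^2y^\top Dy\le(\psi(b)-s)\pi_i$. Condition (8) now yields $y^\top Dy\le(\psi'(s)-s)\pi_i$, which is (A.1) for $\psi'$. ∎

### A.3 Proofs for the distributed algorithm

#### Proof of Theorem 3.6

Set $g_0=(1-\tau)^4g$, $g_1=(1-\tau)^3g$ and $a=\tau(1-\tau)^2g$. Then $g_1+a=(1-\tau)^2g$, and both $a$ and $g_1-g_0$ are at least $\tau g/2$.

A local start satisfies $w^\top Nw\ge\lambda_{\max}(N')-\kappa\ge\mu-2\kappa$. In case (a), $2\kappa\le(1-\tau)^5g$, so Markov's inequality gives
$$\|\mathbf 1(N<\mu-g_0)w\|^2\le2\kappa/g_0\le1-\tau.$$
In case (b), a fixed coordinate of a uniform unit vector in dimension at most $d$ has absolute value below $\rho$ with probability at most $\rho\sqrt d$. Apply this to a top eigenvector of $N$, conditionally on the earlier stages, and take a union bound over the $S$ stages.

In both cases, the overlap condition of Lemma A.3 holds at every stage, with the stated probability. We may assume that the right side of (9) is below one. This forces $g<\lambda_1$ and then $q<1$. The outputs thus form a $(\psi,q^2)$-deflation for the absolute window $g_1$. Theorem 3.5 with $\psi'(s)=s+g$, followed by Corollary 3.3(a), gives (9). ∎

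#### Proof of Theorem 3.7

For (a), choose $g\in(2\kappa,2\eta]$ with $e^{1-\Delta/g}\le e^{1-\Delta/(2\kappa)}+\omega$. Then choose $\tau$ with $2\kappa\le(1-5\tau)g$. The second term in (9) tends to zero uniformly as $\min(T,T')\to\infty$.

For (b), we construct an idealized run and then show that the algorithm follows it after a small change in the local covariance.

*Step 1: two commuting matrices.* Choose $g\in(0,2\kappa)$ close to $2\kappa$, and then a large integer $R$, so that $h=(\Delta-g)/R<g$ and
$$(1-h/g)^R>e^{1-\Delta/(2\kappa)}-\omega.\tag{A.2}$$
Choose $\sigma>0$ with $2\sigma<h$ and $g+3\sigma<2\kappa$. Put $c_k=1-kh$, $d=3R+2$ and $S=d-1$.

Let $M$ and $B$ be diagonal in an orthonormal basis with the following eigenvalues, where $1\le k\le R$.

| Basis vector | $M$ | $B$ |
|---|---|---|
| $e_0$ | $1$ | $1$ |
| $e_k$ | $c_{k-1}-g$ | $c_{k-1}-g$ |
| $z_k$ | $c_{k-1}-g-\sigma$ | $c_{k-1}+\sigma$ |
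| $z_k'$ | $c_{k-1}-g-2\sigma$ | $c_{k-1}+\sigma$ |
| $z_*$ | $c_R-g=1-\Delta$ | $c_R+\sigma$ |

Then $\lambda_1=1$ and $\lambda_S>\lambda_{S+1}=1-\Delta$. Since $0\preceq B-M\preceq(g+3\sigma)I$, the matrix $M^\circ=B-\tfrac12(g+3\sigma)I$ satisfies $\|M^\circ-M\|<\kappa$. It will be the idealized local covariance.

Define $y_0=e_0$ and $y_k=\sqrt{1-h/g}\,y_{k-1}+\sqrt{h/g}\,e_k$. These unit vectors satisfy
$$y_k^\top My_k=y_k^\top By_k=c_k,\qquad (e_0^\top y_R)^2=(1-h/g)^R.$$

*Step 2: the idealized run.* We construct an orthonormal basis $v_1,\dots,v_d$, with $v_d$ arbitrarily close to $y_R$, and unit vectors $w_l\in\mathcal H_{l-1}$ with two properties.

(i) The vector $w_l$ is a top eigenvector of the compression of $B$ to $\mathcal H_{l-1}$.

(ii) The vector $w_l$ is an eigenvector of $M_{l-1}$ with a simple eigenvalue. The vector $v_l$ is a nonzero multiple of $w_l$ plus a combination of eigenvectors of $M_{l-1}$ with larger eigenvalues.

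The construction has $R$ rounds of three steps. It uses a parameter $\beta>0$, and in this step $o(1)$ refers to $\beta\to0$.

Before round $k$, the remaining space is $\mathcal P\oplus\mathcal Z\oplus\mathcal G$. Here $\mathcal P=\operatorname{span}(y,e_k)$, where $y=y_{k-1}+o(1)$ is a unit vector in the span of $e_0$ and the basis vectors of earlier rounds. Also $\mathcal Z=\operatorname{span}(z_k,z_k')$, and $\mathcal G$ is spanned by $z_*$ and the basis vectors of later rounds. The compressions of $M$ and $B$ are diagonal in this basis.

Put $c=c_{k-1}+\sigma$. Then $B=cI$ on $\mathcal Z$, and for small $\beta$ the quadratic form of $c-B$ is positive definite on $\mathcal P$. On $\mathcal G$, the eigenvalues of $B$ are at most $c-h$, and those of $M$ are at most $c_k-g<c_{k-1}-g-2\sigma$.

Let $x=\sqrt{1-h/g}\,y+\sqrt{h/g}\,e_k$. Choose a unit vector $x'\in\mathcal P$ with $x^\top(c-B)x'=0$. Then $x$ and $x'$ span $\mathcal P$. Let $z\in\mathcal Z$ solve
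$$z^\top(z_k+z_k')=-x^\top x',\qquad z^\top M(z_k+z_k')=-x^\top Mx'.$$
The two eigenvalues of $M$ on $\mathcal Z$ differ, so $z$ exists and is bounded uniformly in $\beta$. Define
$$y^+=x+\beta z,\qquad r=z_k+z_k'+\beta x'.$$
By construction,
$$r^\top y^+=r^\top My^+=r^\top By^+=0.\tag{A.3}$$

Let $\mathcal V$ be the orthogonal complement of $\{y^+,r\}$ in $\mathcal P\oplus\mathcal Z$. It has dimension two. A vector of $\mathcal V\cap\mathcal P$ is orthogonal to $x$ and $x'$, so it is zero. Hence orthogonal projection maps $\mathcal V$ bijectively onto $\mathcal Z$. The three steps of the round are as follows.

1. Take $w=z_k$. Let $v\in\mathcal V$ be a unit vector whose projection onto $\mathcal Z$ is a nonzero multiple of $z_k$. Then (i) holds, and (ii) holds because $v\in\operatorname{span}(y,e_k,z_k)$.

2. Take $w=z_k'$, which is orthogonal to the first output and so remains an eigenvector of both compressions. It satisfies (i). Let $v$ complete an orthonormal basis of $\mathcal V$. By bijectivity, $v^\top z_k'\ne0$. The rest of $v$ lies in the remaining part of $\operatorname{span}(y,e_k,z_k)$. That subspace is invariant under the compression of $M$, with eigenvalues at least $c_{k-1}-g-\sigma$. This gives (ii).

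3. The remaining space is $\operatorname{span}(y^+,r)\oplus\mathcal G$. Take $v=w=r/\|r\|$. By (A.3), both $r$ and $y^+$ are eigenvectors of both compressions. Their eigenvalues for $B$ are $c+o(1)$ and $c_k+o(1)$, which gives (i). Their eigenvalues for $M$ are $c_{k-1}-g-3\sigma/2+o(1)$ and $c_k+o(1)$, which gives (ii).

The next round starts with $y=y^+/\|y^+\|=y_k+o(1)$.

After round $R$, the space $\operatorname{span}(y,z_*)$ remains. Take $v_S=w_S=z_*$ and $v_d=w_d=y$. These satisfy (i) and (ii), since $y$ has eigenvalue $c_R+o(1)$ for both compressions.

By (A.2), we can now fix $\beta$ so small that
$$(e_0^\top v_d)^2>e^{1-\Delta/(2\kappa)}-\omega.\tag{A.4}$$
Choose signs so that $w_l^\top v_l>0$. Then $w_l,\dots,w_d$ is a basis of $\mathcal H_{l-1}$. Let $\nu_l$ be the top eigenvalue of the compression of $M^\circ$ to $\mathcal H_{l-1}$. These numbers are nonincreasing. Property (i) and Lemma A.4 give $M^\circ=\Gamma(\nu,w)$.

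*Step 3: starting vectors for finite $T$ and $T'$.* Let $\mathcal B$ be a closed ball of symmetric matrices around $M^\circ$. Take its radius positive, at most $\eta/4$, and small enough that $\|X-M\|\le\kappa$ on $\mathcal B$. Put $\tilde\nu_l=\nu_l-l/T$, which is strictly decreasing in $l$. From now on, limits are taken as $\min(T,T')\to\infty$, uniformly over $X\in\mathcal B$.

We recursively define unit vectors $\tilde v_l(X)$ and $\tilde w_l(X)$ in $\widetilde{\mathcal H}_{l-1}=\{\tilde v_1,\dots,\tilde v_{l-1}\}^\perp$. They will be continuous in $X$ and converge to $v_l$ and $w_l$.

Suppose that this has been done before stage $l\le S$. Form $\widetilde F$ as in (5), using the compressions $N,N'$ of $M,X$ to $\widetilde{\mathcal H}_{l-1}$ and the shift $\bar\lambda=\tilde\nu_l+3\eta/2$. Extend it by zero to $\mathbb R^d$. Eventually $\bar\lambda-N'\succeq\eta I$ and $\bar\lambda-N\succeq\eta I/2$, so $\|J\|\le1/2$. Therefore $\widetilde F$ is continuous in $X$ and converges to
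$$F_l=\eta(\nu_l+3\eta/2-M_{l-1})^{-1}\oplus0.$$

By (ii), $w_l$ belongs to a simple eigenvalue $f>0$ of $F_l$, and $\mathbf 1(F_l\ge f)v_l=v_l$. Eventually $\widetilde F$ has a simple real eigenvalue $\tilde f\to f$, whose Riesz projector $\Pi$ converges to $w_lw_l^\top$.

Fix a circle in $\{\operatorname{Re}s>f\}$, centered on the real axis, that encloses all eigenvalues of $F_l$ above $f$. Integrating over this circle, define $\tilde v_l$ and $\tilde w_l$ as the normalizations of
$$\Pi v_l+\frac1{2\pi\mathrm i}\oint(s-\widetilde F)^{-1}v_l\,ds
\qquad\text{and}\qquad
\Pi v_l+\frac1{2\pi\mathrm i}\oint\Big(\frac{\tilde f}{s}\Big)^T(s-\widetilde F)^{-1}v_l\,ds.$$
Both vectors are real and continuous in $X$. They belong to spectral subspaces of nonzero eigenvalues, so they lie in the range of $\widetilde F$ and hence in $\widetilde{\mathcal H}_{l-1}$.

The first vector converges to $v_l$. On the circle, $|\tilde f/s|$ is eventually bounded by a constant below one, so the second converges to $(w_l^\top v_l)w_l$. Moreover, $\widetilde F^{\,T}$ maps the second vector to $\tilde f^{\,T}$ times the first. Thus
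$$\widetilde F^{\,T}\tilde w_l\ \text{ is a positive multiple of }\ \tilde v_l.\tag{A.5}$$
To finish the recursion, let $\tilde v_d=\tilde w_d$ be the normalized projection of $v_d$ onto $\widetilde{\mathcal H}_S$. Eventually the vectors $\tilde w_l$ form a basis, so $\tilde w_l,\dots,\tilde w_d$ span $\widetilde{\mathcal H}_{l-1}$.

*Step 4: a consistent local covariance.* The map $X\mapsto\Gamma(\tilde\nu,\tilde w(X))$ is continuous and converges uniformly to the constant $M^\circ$. For large $T$ and $T'$, it therefore maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $M'$. This matrix satisfies $\|M'-M\|\le\kappa$ and $M'\succeq(1-\Delta-\kappa)I\succ0$.

Run Algorithm 1 on $(M,M')$, and suppose that its first $l-1$ outputs are $\pm\tilde v_1(M'),\dots,\pm\tilde v_{l-1}(M')$. By Lemma A.4, the local top eigenvalue at stage $l$ is $\tilde\nu_l$. It is simple, with eigenvector $\tilde w_l(M')$. So the algorithm uses exactly the shift and, up to sign, the starting vector of Step 3. By (A.5), it outputs $\pm\tilde v_l(M')$.

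By induction, the covering error of this run equals $(e_0^\top\tilde v_d(M'))^2$. This converges to $(e_0^\top v_d)^2$, and (A.4) completes the proof. ∎

#### Proof of Corollary 3.9

We may assume $\|M-\Sigma\|\le\Delta/4$, since otherwise the bound exceeds one. Let $L'$ count the eigenvalues of $M$ that are at least $\lambda_L-\Delta/2$. Then $L\le L'\le S$ and $\lambda_{L'}-\lambda_{S+1}\ge\Delta/2$.

The theorem of Davis and Kahan (1970) states that, for $b'>b$,
$$\|\mathbf 1(M\le b)\,\mathbf 1(\Sigma\ge b')\|\le\frac{\|M-\Sigma\|}{b'-b}.$$
By Weyl's inequality, the $L$-th eigenvalue of $\Sigma$ is at least $\lambda_L-\Delta/4$. Hence $\|(I-P_{L'})U_L^*\|\le4\|M-\Sigma\|/\Delta$, and
$$\|(I-V_SV_S^\top)U_L^*\|\le\frac{4\|M-\Sigma\|}\Delta+\operatorname{err}_{L'}(V_S)^{1/2}.$$

Apply Theorem 3.6 with $L'$, $\Delta/2$ and $\tau=1/10$. For local starts, its condition $4\kappa\le g$ follows from (4) and the assumed bound on $\kappa$. The choice of $g$ makes the first term in (9) at most $\zeta^2$. For a large enough universal constant $C$, the choices of $T$ and $T'$ do the same for the second term. ∎
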